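\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Optimal estimation of the quantile-based entropy function under
length-biased sampling when short lifetimes are common}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropy estimators for length-biased data weight an observation $Y$ by $1/Y$. This weight has infinite variance for every lifetime model with a constant, decreasing or bathtub-shaped hazard. We ask how accurately the entropy can then be estimated. Suppose that near zero the quantile density is $u^{\beta-1}$ times a function of smoothness $s>0$. We show that the local minimax rate is $n^{-1/2}$ for $\beta<1$, $(\log n/n)^{1/2}$ for $\beta=1$, and $n^{-(s+1)/(2s+1+\beta)}\log n$ for $\beta>1$, and we find the exact constant in the first two cases. One estimator, which does not use $\beta$, attains all these bounds. Inverse weighting does not, even when it is supplied with the true log-density: its asymptotic variance is too large by the factor $s+1$ when $\beta=1$, and it loses a power of $n$ when $\beta>1$.
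\end{abstract}

\end{frontmatter}

\section{Introduction}
\noindent
Let $X$ be a positive random variable with density $f$, distribution function $F$, quantile function $Q$ and finite mean $\mu$. In terms of the quantile density $q=Q'$, its Shannon entropy is \citep{sunoj}
\begin{equation}\label{xi}
\xi=-\int f(x)\log f(x)\,dx=\int_0^1\log q(u)\,du .
\end{equation}
Under length-biased sampling one observes independent variables $Y_1,\dots,Y_n$ with distribution function $G$ and density $g(x)=xf(x)/\mu$. The standard correction for the bias is the weighted distribution function of \citet{cox},
\begin{equation}\label{cox}
F_n(x)=\sum_{i=1}^nY_i^{-1}\one\{Y_i\le x\}\Big/\sum_{i=1}^nY_i^{-1}.
\end{equation}

Kernel estimators of $\xi$ for such data were studied by \citet{oliazadeh} and \citet{rajesh}. \citet{pr} introduced two quantile-based estimators, built from the weights in \eqref{cox} through the quantile density estimators of \citet{akbari}. Their assumptions include $E(Y^{-2})<\infty$. Their first simulation model is the Govindarajulu distribution, which they motivate by its bathtub-shaped hazard. With left endpoint zero, it has
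\begin{equation}\label{gov}
q(u)\propto u^{\beta-1}(1-u).
\end{equation}
The hazard at $Q(u)$ is proportional to $u^{1-\beta}(1-u)^{-2}$, so it is bathtub-shaped exactly when $\beta>1$. But $E(Y^{-2})=\mu^{-1}\int_0^1du/Q(u)$ is finite exactly when $\beta<1$. More generally, the moment condition fails whenever $f$ stays away from zero near the origin, as the exponential density does. Short lifetimes are then common in the population and rare in the sample. How accurately can the entropy be estimated in this situation, and are the weights in \eqref{cox} still the right ones?

We answer both questions for nonparametric classes in which $q(u)/u^{\beta-1}$ has smoothness $s$ at zero. When $\beta=1$, for instance, the best asymptotic variance is
\[
\frac{\mu f(0)\{\xi+\log f(0)\}^2}{2(s+1)}\cdot\frac{\log n}{n},
\]
whereas weighting gives the same expression without the factor $s+1$. The reason is that the population below the quantile of order $n^{-1/(2s+1+\beta)}$ is better recovered by extrapolation than by weighting. As far as we know, neither an optimal estimator nor a matching lower bound has been given for this problem.

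Several ingredients come from other problems. For direct samples, entropy estimation by spacings is due to \citet{vasicek}; see \citet{vanes} for its asymptotic theory and \citet{bsy} for efficient nearest-neighbour estimators. \citet{peng} estimated a heavy-tailed mean by replacing the extreme observations with a fitted tail, and \citet{brahimi} added a second-order correction. \citet{mawang} and \citet{sasaki} trim small denominators and correct the bias by polynomial extrapolation. The closest optimality result is that of \citet{mou}, who determine up to constants the local minimax risk for linear functionals of a regression function under unbounded importance weights. In their introductory example the power of $n$ agrees with ours at $s=1/2$. An efficiency bound of order $\log n/n$ that depends on smoothness is known in Wicksell's problem \citep{golubev,gili}, and our perturbation for $\beta=1$ follows that idea. Here the functional is nonlinear, its influence function involves the unknown $\log f$, and the index $\beta$ that governs the extrapolation is also unknown.

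Section \ref{sec2} expresses $\xi$ through the quantile function of the observations and lists the assumptions. Section \ref{sec3} constructs the estimator and proves its optimality. Section \ref{sec4} compares it with weighted estimators, and Section \ref{sec5} concludes.

\section{Quantile functions under length bias}\label{sec2}
\noindent
The variable $U=F(Y)$ has density $Q(u)/\mu$ and distribution function $\Lambda(u)=\mu^{-1}\int_0^uQ$. Hence the quantile function $R$ of $Y$ satisfies $R(\Lambda(u))=Q(u)$. Put
\[
w=1/R,\qquad L=\log(RR').
\]
At $v=\Lambda(u)$ we have $L(v)=\log\{\mu q(u)\}$ and $w(v)\,dv=du/\mu$. Therefore
\begin{equation}\label{AB}
\xi=\frac BA+\log A,\qquad A=\int_0^1w\,dv=\frac1\mu,\qquad B=\int_0^1wL\,dv .
\end{equation}

\section*{Assumptions}
\noindent
Fix $s>0$ and $M>1$, and let $d=\lceil s\rceil-1$.
\begin{enumerate}
\item $Q(0)=0$, the function $q$ is positive and continuously differentiable on $(0,1)$, and $u(1-u)|q'(u)|\le Mq(u)$.
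\item $\int_u^1Q\le M(1-u)Q(u)$ for $1/2\le u<1$.
\item There are $\beta\in[1/M,M]$ and a polynomial $p$ of degree at most $d$, with coefficients in $[-M,M]$, such that
\[
|\log q(u)-(\beta-1)\log u-p(u)|\le Mu^s,\qquad 0<u\le1/2 .
\]
\end{enumerate}
Let $\cQ(s,M)$ be the class of such $Q$, and $\cQ_\beta(s,M)$ the subclass with a given $\beta$.

\section*{Remark}
\noindent
Assumption 1 is the usual condition of \citet{cr} for quantile processes. Assumption 2 allows any Pareto tail with finite mean. Assumption 3 is a higher-order form of the tail condition of \citet{hw}. For every $s$, the assumptions hold with a suitable $M$ for the model \eqref{gov}, for the Weibull model $Q(u)=\{-\log(1-u)\}^\beta$, and for the power-Pareto model $Q(u)=u^\beta(1-u)^{-\gamma}$ with $0\le\gamma<1$.

Below, $c$ and $C$ are positive constants depending only on $s$ and $M$, unless $\beta$ or $Q$ has been fixed. We write
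\[
a=\frac1{1+\beta}\in[a_-,a_+]=\Big[\frac1{1+M},\frac M{1+M}\Big].
\]
Assumptions 1 and 3 give
\begin{equation}\label{logq}
|\log q(u)|\le C\{1+|\beta-1||\log u|+|\log(1-u)|\},
\end{equation}
and in particular $|\xi|\le C$.

\begin{lemma}\label{lemR}
Let $Q\in\cQ(s,M)$. Then $\mu\asymp1$, $\Lambda(u)\asymp u^{1+\beta}$, $Q(u)\ge cu^\beta$ and $u(1-u)q(u)\le CQ(u)$. For $0<v<1$,
\begin{gather}
w(v)\le Cv^{a-1},\qquad v(1-v)\big\{|(\log w)'(v)|+|L'(v)|\big\}\le C,\label{R1}\\
|L(v)|\le C\{1+|\beta-1||\log v|+|\log(1-v)|\}.\label{R2}
\end{gather}
Moreover, there are numbers $|e_l|\le C$ such that, for $v\le c$,
\begin{equation}\label{R3}
\frac{vR'(v)}{R(v)}=1-a+\sum_{l=1}^de_lv^{la}+O(v^{sa}).
\end{equation}
\end{lemma}

\begin{proof}
Assumption 3 gives $Q(u)\asymp u^\beta$ on $(0,1/2]$. With Assumption 2 and the monotonicity of $Q$, this yields the bounds on $\mu$, $\Lambda$ and $w$, and $Q(u)\ge cu^\beta$. By Assumption 1, $q\asymp q(u)$ on $[u-u(1-u)/2,u]$, so $Q(u)\ge cu(1-u)q(u)$.

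Let $v=\Lambda(u)$. We have $v\le uQ(u)/\mu$, and also $1-v\le M(1-u)Q(u)/\mu$ if $u\ge1/2$. Hence $v(1-v)\,du/dv\le2Mu(1-u)$, and the chain rule completes \eqref{R1}. The bound \eqref{R2} follows from \eqref{logq} for $u\le1/2$, and from \eqref{R1} for larger $u$.

Call a function regular if, on $(0,c]$, it equals $O(u^s)$ plus a polynomial of degree at most $d$ with bounded coefficients and constant term at least $c$. Since $d+1\ge s$, regularity is preserved by products and by powers with bounded real exponents. The function $q(u)/u^{\beta-1}$ is regular. By termwise integration, so are $Q(u)/u^\beta$ and $\Lambda(u)/u^{1+\beta}$. Thus $vR'/R=\mu\Lambda q/Q^2$ is regular as a function of $u$, and its constant term is $\beta/(1+\beta)=1-a$.

Also $v^a=u\pi(u)+O(u^{s+1})$ for a polynomial $\pi$ with $\pi(0)\ge c$. The local inverse of $u\pi(u)$ has bounded derivatives up to order $d+2$ on a fixed neighbourhood of zero. Hence $u$ equals a polynomial in $v^a$ without constant term, up to $O(v^{(s+1)a})$. Substitution proves \eqref{R3}.
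\end{proof}

\section{Entropy estimation}\label{sec3}
\noindent
We estimate $A$ and $B$ in \eqref{AB} by a fitted quantile function on $(0,k/n]$ and by spacings on the rest of the interval. Let $Y_{1:n}<\dots<Y_{n:n}$ be the order statistics.

To choose $k$, put $j_n=\lfloor\sqrt n\rfloor$ and let $\tilde a$ be the point of $[a_-,a_+]$ nearest to $1-\log_2(Y_{2j_n:n}/Y_{j_n:n})$. Let $k$ be the largest power of two not exceeding $n^{2s\tilde a/(1+2s\tilde a)}$.

For $\theta=(\theta_0,\dots,\theta_d)$ in $\Theta_n=[a_-,a_+]\times[-1/\log n,1/\log n]^d$, define
\[
\rho_\theta(z)=z^{1-\theta_0}\exp\Big\{\sum_{l=1}^d\theta_l(z^{l\theta_0}-1)\Big\},\qquad0<z\le1 .
\]
Let $\hat\theta$ be a measurable minimizer over $\Theta_n$ of
\[
\sum_{j=1}^{d+1}\Big\{\log\rho_\theta(2^{-j})-\log\frac{Y_{k2^{-j}:n}}{Y_{k:n}}\Big\}^2,
\]
and put $\hat R(v)=Y_{k:n}\,\rho_{\hat\theta}(nv/k)$. With $m=\lceil\log n\rceil$ and $\psi$ the digamma function, set
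\begin{align*}
\hat A&=\int_0^{k/n}\frac{dv}{\hat R}+\frac1n\sum_{i>k}\frac1{Y_{i:n}},\\
\hat B&=\int_0^{k/n}\frac{\log(\hat R\hat R')}{\hat R}\,dv
+\frac1n\sum_{i>k}\frac1{Y_{i:n}}\Big\{\log\frac{n(Y_{i:n}^2-Y_{i-m:n}^2)}2-\psi(m)\Big\}.
\end{align*}
The proposed estimator is
\begin{equation}\label{est}
\hat\xi=\hat B/\hat A+\log\hat A .
\end{equation}
It is well defined for $n\ge n_0(s,M)$, and it does not use $\beta$.

To describe its error, let $U_i=F(Y_i)$ and
\begin{gather*}
\phi(u)=\frac{\mu\{\log q(u)-\xi\}}{Q(u)},\qquad t_n=n^{-1/(2s+1+\beta)},\qquad\varepsilon_n=t_n^{s+1},\\
\lambda_n=1+|\beta-1|\log n,\qquad W_n=\frac1n\int_{t_n}^1u^{-\beta}\,du .
\end{gather*}
Since $\varepsilon_n^2=t_n^{1-\beta}/n$, for large $n$ we have
\begin{equation}\label{W}
c(\varepsilon_n^2+n^{-1})\le W_n\le(\varepsilon_n^2+n^{-1})\log n\le n^{-c}.
\end{equation}

\begin{theorem}\label{thm1}
Let $\phi_n(u)=\phi(u)\one\{u>t_n\}$. Uniformly over $\cQ(s,M)$,
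\[
\hat\xi-\xi=\frac1n\sum_{i=1}^n\{\phi_n(U_i)-E\phi_n(U)\}
+O_P\Big(\lambda_n\varepsilon_n+\sqrt{W_n/\log n}\Big).
\]
\end{theorem}

\begin{proof}
All estimates in this proof are uniform over the class. The variables $V_i=G(Y_{i:n})$ are uniform order statistics, and $Y_{i:n}=R(V_i)$. We may write $V_i=\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent standard exponential variables.

\medskip\noindent\emph{Step 1: reduction to a nonrandom $k$.}
By \eqref{R3}, $\tilde a-a=O_P(n^{-c})$. With probability tending to one, $k$ is therefore one of the at most four powers of two in $[t_n^{-2s}/4,\,2t_n^{-2s}]$. The asserted expansion does not involve $k$, so it suffices to prove it for each nonrandom choice.

Put $v_0=k/n$, $t=v_0^a$ and $\bar w_i=(i/n)^{a-1}$. Then
\begin{equation}\label{scales}
t\asymp t_n,\qquad k^{-1/2}\asymp t^s,\qquad
\frac{\sqrt k\,\bar w_k}n\asymp\varepsilon_n,\qquad
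\frac1{n^2}\sum_{i>k}\bar w_i^2\le CW_n,
\end{equation}
and $m\log n=o(\sqrt k)$. The last bound in \eqref{scales} follows by substituting $u=v^a$ in $\int_{v_0}^1v^{2a-2}dv$. We work on the event that $i/(2n)\le V_i\le2i/n$ for all $i\ge k/2$, whose probability tends to one by the strong law. On this event $w(V_i)\le w(V_{i-m})\le C\bar w_i$ for $i\ge k$.

\medskip\noindent\emph{Step 2: the fitted part.}
Let $\theta^*_0=a$ and $\theta_l^*=e_lt^l/(la)$ for $1\le l\le d$. Then $\theta^*\in\Theta_n$ for large $n$. By \eqref{R3} and its integral, uniformly in $0<z\le1$,
\begin{equation}\label{fit}
\frac{v_0zR'(v_0z)}{R(v_0z)}=\frac{z\rho_{\theta^*}'(z)}{\rho_{\theta^*}(z)}+O(t^s),\qquad
\log\frac{R(v_0z)}{R(v_0)}=\log\rho_{\theta^*}(z)+O(t^s).
\end{equation}
Let $\Pi(\theta)=(\log\rho_\theta(2^{-j}))_{j=1}^{d+1}$. For $0\le j\le d+1$ we have $V_{k2^{-j}}=2^{-j}v_0\{1+O_P(k^{-1/2})\}$. So \eqref{R1}, \eqref{fit} and the definition of $\hat\theta$ give $\Pi(\hat\theta)-\Pi(\theta^*)=O_P(t^s)$. For $\theta\in\Theta_n$,
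\[
\Pi(\theta)-\Pi(\theta^*)=\mathbf J(\theta_0)(\theta-\theta^*)+O(|\theta_0-a|/\log n),
\]
where row $j$ of $\mathbf J(\alpha)$ is $(j\log2,\ 2^{-j\alpha}-1,\ \dots,\ 2^{-jd\alpha}-1)$.

This matrix is invertible. Indeed, if $\mathbf J(\alpha)y=0$, the function $y_0x\log2+\sum_{l=1}^dy_l(2^{-xl\alpha}-1)$ vanishes at $x=0,1,\dots,d+1$. By Rolle's theorem its second derivative has $d$ zeros. A nonzero combination of $d$ distinct real exponentials has at most $d-1$ zeros, so $y_1=\dots=y_d=0$, and then $y_0=0$. By compactness $\mathbf J(\alpha)^{-1}$ is bounded on $[a_-,a_+]$. Hence $\hat\theta-\theta^*=O_P(t^s)$.

On $\Theta_n$, the function $z\rho_\theta'/\rho_\theta$ is bounded away from zero. Its $\theta$-derivatives and those of $\log\rho_\theta$ are $O(1+|\log z|)$. Together with \eqref{fit} and $\log\{Y_{k:n}/R(v_0)\}=O_P(t^s)$, this gives, at $v=v_0z$,
\[
|\log\hat R-\log R|+|\log(\hat R\hat R')-L|\le\delta_n(1+|\log z|),\qquad\delta_n=O_P(t^s).
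\]
When $\delta_n\le a_-/2$, it follows that
\[
v_0|1/\hat R-w|\le Ct\delta_nz^{a/2-1}(1+|\log z|).
\]
Also $v_0w\le Ctz^{a-1}$ and $|L|\le C\lambda_n(1+|\log z|)$. Integrating over $z$, we obtain
\begin{equation}\label{tail}
\int_0^{v_0}\Big|\frac1{\hat R}-w\Big|\,dv+\int_0^{v_0}\Big|\frac{\log(\hat R\hat R')}{\hat R}-wL\Big|\,dv=O_P(\lambda_n\varepsilon_n).
\end{equation}

\medskip\noindent\emph{Step 3: trimmed sums.}
Let $v_*=\Lambda(t_n)$, so that $v_*\asymp v_0$, and define
\[
\mathbb S\varphi=\frac1n\sum_{i=1}^n\varphi(V_i)\one\{V_i>v_*\}-\int_{v_*}^1\varphi .
\]
We claim that, for $\varphi=w$ and $\varphi=wL$,
\begin{equation}\label{trim}
\frac1n\sum_{i>k}\varphi(V_i)-\int_{v_0}^1\varphi=\mathbb S\varphi+O_P(\lambda_n\varepsilon_n),
\qquad\mathbb S\varphi=O_P(\lambda_n\sqrt{W_n}).
\end{equation}
We have $|\varphi(v)|\le C\lambda_n\bar w_k$ for $v\asymp v_0$. The sets $\{i>k\}$ and $\{i:V_i>v_0\}$ differ in $O_P(\sqrt k)$ indices, and for these $V_i$ lies between $v_0$ and $V_k$. Moving the threshold from $v_0$ to $v_*$ then adds a centred sum with variance at most $C\lambda_n^2\bar w_k^2v_0/n$. By \eqref{scales}, both changes are $O_P(\lambda_n\varepsilon_n)$. Finally, \eqref{R1} and \eqref{R2} give $n^{-1}\int_{v_*}^1\varphi^2\le C\lambda_n^2W_n$, which proves \eqref{trim}.

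\medskip\noindent\emph{Step 4: spacings.}
Let $D_i=V_i-V_{i-m}$. Since $(Y_{i:n}^2-Y_{i-m:n}^2)/2=\int_{V_{i-m}}^{V_i}e^L$, \eqref{R1} gives
\begin{equation}\label{spac}
\log\frac{Y_{i:n}^2-Y_{i-m:n}^2}2=L(V_i)+\log D_i+O(\logit V_i-\logit V_{i-m}).
\end{equation}
The logit differences sum to at most $m(\logit V_n-\logit V_1)=O_P(m\log n)$. Their contribution to $\hat B$ is thus $O_P(\bar w_km\log n/n)=O_P(\varepsilon_n)$.

It remains to treat $n^{-1}\sum_{i>k}w(V_i)\{\log(nD_i)-\psi(m)\}$. Put
\[
\kappa=\frac{\Gamma_{n+1}}n,\qquad Z_i=\frac{\Gamma_i-\Gamma_{i-m}}m,\qquad
\chi_i=\log(mZ_i)-\psi(m)-(Z_i-1).
\]
As $Z_i=\kappa nD_i/m$, the sum in question equals
\begin{equation}\label{split}
\frac1n\sum_{i>k}w(V_i)\chi_i+\kappa A^*-(1+\log\kappa)\hat A_1,
\end{equation}
where $A^*=m^{-1}\sum_{i>k}w(V_i)D_i$ and $\hat A_1=n^{-1}\sum_{i>k}w(V_i)$.

The $\chi_i$ have mean zero and variance $\psi'(m)-1/m\le m^{-2}$, and $\chi_i,\chi_j$ are independent if $|i-j|\ge m$. With $v_i=i/(n+1)$ for $i>k$, \eqref{scales} therefore gives
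\[
\Var\Big(\frac1n\sum_{i>k}w(v_i)\chi_i\Big)\le CW_n/m .
\]
On the event of Step 1, \eqref{R1} yields
\[
|w(V_i)-w(v_i)|\le C\bar w_i|\logit V_i-\logit v_i|
=C\bar w_i\Big|\log\frac{\Gamma_i}i-\log\frac{\Gamma_{n+1}-\Gamma_i}{n+1-i}\Big| .
\]
We use $E\log^2(\Gamma_i/i)\le C/i$ and apply the Cauchy--Schwarz inequality twice. The expectation of $n^{-1}\sum_{i>k}|w(V_i)-w(v_i)||\chi_i|$ over that event is at most
\[
\frac C{nm}\sum_{i>k}\bar w_i\Big(\frac1i+\frac1{n+1-i}\Big)^{1/2}\le\frac{C\sqrt{W_n\log n}}m .
\]
So the first term of \eqref{split} is $O_P(\sqrt{W_n/\log n})$.

Next let $A_1=\int_{v_0}^1w$. The largest simple spacing of the $V_i$ is $O_P(\log n/n)$, and $w$ is decreasing. By telescoping,
\[
0\le\frac1m\sum_{i>k}\int_{V_{i-m}}^{V_i}w-A^*\le w(V_{k-m})\max_iD_i=O_P(\varepsilon_n).
\]
The function $m^{-1}\sum_{i>k}\one_{(V_{i-m},V_i]}$ lies in $[0,1]$, vanishes below $V_{k-m}$ and equals one on $(V_k,V_{n-m}]$. Since $V_k-v_0=O_P(\sqrt k/n)$, we conclude that $A^*=A_1+O_P(\varepsilon_n)$. The last two terms of \eqref{split} therefore equal
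\[
(\kappa-1-\log\kappa)A_1-(1+\log\kappa)(\hat A_1-A_1)+O_P(\varepsilon_n).
\]
By $\kappa-1=O_P(n^{-1/2})$, \eqref{W} and \eqref{trim}, this is $-\mathbb Sw+O_P(\lambda_n\varepsilon_n+\lambda_nW_n)$.

\medskip\noindent\emph{Step 5: conclusion.}
Let $\gamma_n=\lambda_n\varepsilon_n+\sqrt{W_n/\log n}$. By \eqref{W}, $\lambda_n^2W_n=o(\gamma_n)$. Steps 2--4 give
\[
\hat A-A=\mathbb Sw+O_P(\gamma_n),\qquad\hat B-B=\mathbb S(wL-w)+O_P(\gamma_n),
\]
and both differences are $O_P(\lambda_n\sqrt{W_n})$. Since $A\asymp1$ and $|B|\le C$, Taylor expansion of \eqref{est} yields
\[
\hat\xi-\xi=\mu\,\mathbb S\{w(L-B/A)\}+O_P(\gamma_n).
\]
By \eqref{AB}, $\mu w(L-B/A)$ equals $\phi(u)$ at $v=\Lambda(u)$. This proves the theorem.
\end{proof}

We now read off the three regimes. Define
\[
r_n=\begin{cases}n^{-1/2},&\beta<1,\\(\log n/n)^{1/2},&\beta=1,\\n^{-(s+1)/(2s+1+\beta)}\log n,&\beta>1.\end{cases}
\]
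For $\beta=1$ let $\tau^2=\mu\{\log q(0)-\xi\}^2/q(0)$, where $q(0)=e^{p(0)}$. Put
\[
\sigma^2(Q)=\mu\int_0^1\frac{(\log q-\xi)^2}{Q}\,du\quad(\beta<1),\qquad
\sigma^2(Q)=\frac{\tau^2}{2(s+1)}\quad(\beta=1).
\]

\begin{theorem}\label{thm2}
Fix $\beta\in[1/M,M]$. Uniformly over $\cQ_\beta(s,M)$, we have $\hat\xi-\xi=O_P(r_n)$. If $\beta\le1$, then
\[
(\hat\xi-\xi)/r_n\xrightarrow{d}N(0,\sigma^2(Q)),
\]
uniformly over $\cQ_\beta(s,M)$ in the bounded Lipschitz metric.
\end{theorem}

\begin{proof}
If $\beta>1$, then $W_n\asymp\varepsilon_n^2$, and the claim follows from Theorem \ref{thm1} and \eqref{trim}. If $\beta\le1$, the remainder in Theorem \ref{thm1} is $o_P(r_n)$. We have
\[
E|\phi_n(U)|^j=\mu^{j-1}\int_{t_n}^1|\log q-\xi|^jQ^{1-j}\,du,
\]
and $E\phi_n(U)\to0$ because $E\phi(U)=0$. For $\beta<1$, \eqref{logq} and $Q(u)\ge cu^\beta$ show that the second moment tends uniformly to $\sigma^2(Q)$. For $\beta=1$ we have $q(u)=q(0)\{1+O(u^{s\wedge1})\}$ near zero, so
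\[
E\phi_n^2(U)=\tau^2\log(1/t_n)+O(1)=\sigma^2(Q)\log n+O(1).
\]
In both cases $E|\phi_n(U)|^3\le Ct_n^{-\beta}\log^4n=o(\sqrt n)$. Lyapunov's theorem then applies along every sequence in the class for which $\sigma^2$ has a positive limit, and Chebyshev's inequality applies if the limit is zero. Since $\sigma^2$ is bounded on the class, the convergence is uniform.
\end{proof}

In the exceptional case $\beta=1$, $\tau=0$, the same proof gives $\hat\xi-\xi=O_P(n^{-1/2})$. We next show that Theorem \ref{thm2} cannot be improved near any given distribution, even if $\beta$ is known. Let $\mathcal Z$ be standard normal, and let
\[
\mathcal N_\delta(Q)=\Big\{Q_1\in\cQ_\beta(s,M):\ \sup_u|\log\{q_1(u)/q(u)\}|\le\delta\Big\}.
\]

\begin{theorem}\label{thm3}
Let $Q\in\cQ_\beta(s,M_0)$ with $M_0<M$, and let $\delta>0$.
\begin{enumerate}
\item[(i)] If $\beta\le1$, then for all estimators $\check\xi_n$ and every continuous nondecreasing loss $\omega:[0,\infty)\to[0,\infty)$,
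\[
\liminf_n\sup_{Q_1\in\mathcal N_\delta(Q)}E_{Q_1}\,\omega\big(|\check\xi_n-\xi(Q_1)|/r_n\big)\ge E\,\omega\big(\sigma(Q)|\mathcal Z|\big).
\]
\item[(ii)] If $\beta>1$, there is $c_\delta>0$ such that, for all estimators $\check\xi_n$,
\[
\liminf_n\sup_{Q_1\in\mathcal N_\delta(Q)}P_{Q_1}\big(|\check\xi_n-\xi(Q_1)|\ge c_\delta r_n\big)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

As $\delta\to0$, $\sigma^2(Q_1)\to\sigma^2(Q)$ uniformly on $\mathcal N_\delta(Q)$. By Theorem \ref{thm2}, $\hat\xi$ therefore attains the bound in (i) in this limit for every bounded $\omega$.

\begin{proof}
\emph{Perturbations within the class.}
Let $b\in C^1[0,1]$ vanish near zero, and suppose that
\[
\eta=\sup_uu^{-s}\{|b(u)|+u|b'(u)|\}
\]
is small. Put $\nu=1+\int_0^1b$ and $\Psi(u)=\nu^{-1}\int_0^u(1+b)$. Let $Q_b$ be the quantile function of $\Psi\circ F$, so that
\begin{equation}\label{qb}
Q_b(\Psi(u))=Q(u),\qquad\log q_b(\Psi(u))=\log q(u)-\log\Psi'(u).
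\end{equation}
Each of $\Psi'(u)$, $\Psi(u)/u$ and $(1-\Psi(u))/(1-u)$ is $1+O(\eta)$. By Assumption 1 and Lemma \ref{lemR}, $\log q$ and $\log Q$ are Lipschitz functions of $\logit u$. Hence $\log(q_b/q)$ and $\log(Q_b/Q)$ are uniformly $O(\eta)$. This gives Assumption 2 with constant $M_0+C\eta$, and differentiating \eqref{qb} gives Assumption 1 with such a constant.

For Assumption 3, let $x=\Psi(u)$, so that $u=\nu x\{1+O(\eta x^s)\}$. Put $p_b(x)=p(\nu x)+\beta\log\nu$, whose coefficients differ from those of $p$ by $O(\eta)$. For $x\le1/4$, \eqref{qb} gives
\[
|\log q_b(x)-(\beta-1)\log x-p_b(x)|\le(M_0+C\eta)x^s .
\]
The same holds on $[1/4,1/2]$, since $\log(q_b/q)$ and $p_b-p$ are $O(\eta)$ there. Thus $Q_b\in\mathcal N_\delta(Q)$ when $\eta$ is small enough.

We have $\xi(Q_b)=\int_0^1\Psi'(\log q-\log\Psi')$ and $0\le\int_0^1\Psi'\log\Psi'\le\int_0^1(\Psi'-1)^2$. Therefore
\begin{equation}\label{dxi}
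\xi(Q_b)-\xi=\frac1\nu\int_0^1b\,(\log q-\xi)\,du+O\Big(\int_0^1b^2\,du\Big).
\end{equation}
The likelihood ratio of one length-biased observation under $Q_b$ and $Q$ is
\begin{equation}\label{lr}
1+\frac{b(U)-Eb(U)}{1+Eb(U)},
\end{equation}
with $U=F(Y)$ and expectations taken under $Q$.

\medskip\noindent\emph{Proof of (i).}
Suppose that functions $b_n$ satisfy $\eta\to0$, $n\Var b_n(U)\to I>0$, and
\[
\{\xi(Q_{\vartheta b_n})-\xi\}/r_n\to\gamma\vartheta\qquad\text{for each }\vartheta\in\mathbb R .
\]
By \eqref{lr} and $\sup|b_n|\to0$, the log-likelihood ratio of the sample under $Q_{\vartheta b_n}$ and $Q$ is $\vartheta H_n-\vartheta^2I/2+o_P(1)$, where
\[
H_n=\sum_{i=1}^n\{b_n(U_i)-Eb_n(U)\}\xrightarrow{d}N(0,I).
\]
Under these conditions the H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{vw} states that
\[
\sup_{T\subset\mathbb R\text{ finite}}\liminf_n\max_{\vartheta\in T}
E_{Q_{\vartheta b_n}}\omega\Big(\frac{|\check\xi_n-\xi(Q_{\vartheta b_n})|}{r_n}\Big)
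\ge E\,\omega\Big(\frac{|\gamma\mathcal Z|}{\sqrt I}\Big).
\]
Each $Q_{\vartheta b_n}$ eventually belongs to $\mathcal N_\delta(Q)$. So it is enough to make $\gamma^2/I$ equal, or arbitrarily close, to $\sigma^2(Q)$.

For $\beta<1$ take $b_n=b/\sqrt n$, with $b$ smooth, nonzero and compactly supported in $(0,1)$. Then $I=\Var b(U)$, and \eqref{dxi} gives $\gamma=E\{b(U)\phi(U)\}$. As $b(U)\to\phi(U)$ in mean square, $\gamma^2/I\to\sigma^2(Q)$.

For $\beta=1$ let $\zeta$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Take
\[
b_n(u)=\frac{\zeta(u/t_n)}{u\sqrt{n\log n}} .
\]
Since $t_n^{s+1}=n^{-1/2}$, we have $\eta=O(1/\sqrt{\log n})$ and $\int_0^1b_n^2=O(1/(nt_n))=o(r_n)$. Using $Q(u)\sim q(0)u$ and $\log(1/t_n)=\log n/(2s+2)$, we find
\[
I=\frac{q(0)}{\mu(2s+2)},\qquad\gamma=\frac{\log q(0)-\xi}{2s+2},\qquad\frac{\gamma^2}I=\sigma^2(Q).
\]

\medskip\noindent\emph{Proof of (ii).}
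Take $b_n(u)=\epsilon\,t_n^s\zeta(u/t_n)$, where now $\zeta\ge0$ is smooth, is supported in $[1,2]$ and has integral one. Then $\eta\le C\epsilon$ and
\[
Eb_n^2(U)\le C\epsilon^2t_n^{2s+1+\beta}=C\epsilon^2/n .
\]
By \eqref{lr}, the $\chi^2$-divergence between the two sample distributions is at most $e^{C\epsilon^2}-1$. Fix $\epsilon$ so small that $Q_{b_n}\in\mathcal N_\delta(Q)$ and the total variation distance is at most $1/2$. By \eqref{dxi},
\[
\xi-\xi(Q_{b_n})\sim\epsilon(\beta-1)t_n^{s+1}\log(1/t_n)\asymp r_n .
\]
Consider the test that selects whichever of these two entropies is nearer to $\check\xi_n$. Its error probabilities sum to at least $1/2$. Under one of the two distributions, $\check\xi_n$ therefore errs by at least half the difference with probability at least $1/4$.
\end{proof}

\section{Comparative study}\label{sec4}

\subsection{Weighting with the true log-density}
\noindent
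To separate the effect of the weights from that of density estimation, consider the oracle
\[
\tilde\xi=-\int\log f\,dF_n,
\]
which uses the true $f$. For direct samples, the unweighted version of $\tilde\xi$ is the benchmark that efficient estimators reproduce \citep{bsy}.

\begin{theorem}\label{thm4}
Fix $Q\in\cQ_\beta(s,M)$. If $\beta<1$, then $\tilde\xi$ has the same limit law as $\hat\xi$. If $\beta=1$ and $\tau>0$, then $(\tilde\xi-\xi)/r_n\xrightarrow{d}N(0,\tau^2/2)$. If $\beta>1$, then $n^{1/(1+\beta)}(\tilde\xi-\xi)/\log n$ converges to a nondegenerate stable law of index $1+1/\beta$.
\end{theorem}

\begin{proof}
Let $\Delta_n=\mu n^{-1}\sum_iY_i^{-1}-1$, which tends to zero almost surely. Then
\[
\tilde\xi-\xi=\frac1{n(1+\Delta_n)}\sum_{i=1}^n\phi(U_i),\qquad E\phi(U)=0 .
\]
The case $\beta<1$ is the central limit theorem. For the other cases we use the classical description of domains of attraction \citep[Section XVII.5]{feller}. By \eqref{logq}, $\phi(U)\one\{U>1/2\}$ has all moments, so only small $u$ matter.

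For $\beta=1$ we have $E[\phi^2(U)\one\{|\phi(U)|\le x\}]\sim\tau^2\log x$. The sum is therefore asymptotically standard normal with norming $\tau\sqrt{(n\log n)/2}$.

For $\beta>1$ we have $\phi(u)\sim-c_1u^{-\beta}\log(1/u)$ and $\Lambda(u)\sim c_2u^{1+\beta}$ as $u\to0$, with $c_1,c_2>0$. Thus $P(\phi(U)<-x)\sim c_3(x^{-1}\log x)^{1+1/\beta}$ with $c_3>0$, and the other tail is negligible. The sum has a stable limit with norming $n^{\beta/(1+\beta)}\log n$.
\end{proof}

At $\beta=1$ the efficiency of the oracle relative to $\hat\xi$ is thus $1/(s+1)$. For $\beta>1$ the estimator $\hat\xi$ is faster by a power of $n$ for every $s>0$, because
\[
\frac{s+1}{2s+1+\beta}-\frac1{1+\beta}=\frac{s(\beta-1)}{(1+\beta)(2s+1+\beta)} .
\]

\subsection{The kernel quantile estimator}
\noindent
Let $K$ be a bounded probability density on $[-1,1]$ with mean zero, let $h=h_n\to0$ be nonrandom, and put $T_i=F_n(Y_{i:n})$. The second estimator of \citet{pr} is
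\[
\hat\xi_2=\int_0^1\log q_{2n}(u)\,du,\qquad
q_{2n}(u)=\frac1h\sum_{i=1}^{n-1}K\Big(\frac{T_i-u}h\Big)(Y_{i+1:n}-Y_{i:n}).
\]
One might hope that its smoothing recovers what the weights lose. At $\beta=1$, no bandwidth sequence achieves this.

\begin{theorem}\label{thm5}
\begin{enumerate}
\item[(i)] If $Q\in\cQ_\beta(s,M)$ and $h=o(n^{-1/(1+\beta)})$, then $P(\hat\xi_2=-\infty)\to1$.
\item[(ii)] Suppose that $Q(0)=0$, that $q$ is positive on $[0,1]$ with a bounded second derivative, and that $\tau>0$. Then, for every $h\to0$ and every $x>0$,
\[
\liminf_nP(\hat\xi_2-\xi\le-xr_n)\ge P(\tau\mathcal Z/\sqrt2\le-x).
\]
\end{enumerate}
\end{theorem}

In (ii) the assumptions of Section \ref{sec2} hold with $\beta=1$ and $s=2$. The corresponding limit for $\hat\xi$ is the smaller number $P(\tau\mathcal Z/\sqrt6\le-x)$.

\begin{proof}
For (i), note that $T_1=\mu/\{nY_{1:n}(1+\Delta_n)\}$ and $Y_{1:n}=O_P(n^{-\beta/(1+\beta)})$. So $P(T_1>h)\to1$, and $q_{2n}$ vanishes on $(0,T_1-h)$.

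For (ii), put $J=1/q$ and $J_h(z)=h^{-1}\int_0^1K((z-u)/h)J(u)\,du$. Using $\log y\le y-1$, $J_h\ge0$ and $J\circ F=f$, we get
\[
\hat\xi_2-\xi\le\int_0^1Jq_{2n}\,du-1\le\int_0^{Q(1)}\{J_h(F_n(y))-J(F(y))\}\,dy=I_1+I_2,
\]
where $I_1=\int\{J(F_n)-J(F)\}$ and $I_2=\int(J_h-J)(F_n)$, both over $(0,Q(1))$.

The variable $\alpha_n(y)=\mu n^{-1}\sum_iY_i^{-1}\one\{Y_i>y\}-\{1-F(y)\}$ is centred, with variance at most $C(1+|\log y|)/n$. Moreover,
\begin{equation}\label{Fn}
F_n-F=\{\Delta_n(1-F)-\alpha_n\}/(1+\Delta_n).
\end{equation}
As in Theorem \ref{thm4}, $\Delta_n/r_n\xrightarrow{d}N(0,\mu/\{2q(0)\})$. Taylor expansion and integration by parts now give
\begin{align*}
I_1&=\Delta_n\int_0^1J'(u)(1-u)q(u)\,du+O_P(n^{-1/2})\\
&=\{\log q(0)-\xi\}\Delta_n+O_P(n^{-1/2}).
\end{align*}
Hence $I_1/r_n\xrightarrow{d}N(0,\tau^2/2)$, and it remains to show that $\max(I_2,0)=o_P(r_n)$.

We have $J_h-J\le Ch$ on $[0,1]$ and $J_h-J=O(h^2)$ on $[h,1-h]$. Since $F_n\to F$ uniformly almost surely, the positive part of the integrand of $I_2$ has integral $o_P(h)$. This settles the case $h=O(r_n)$.

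By passing to subsequences, we may otherwise assume that $h/r_n\to\infty$. The kernel has positive mass on the negative half-line. So there is $\delta>0$ such that $J_h-J\le-c$ on $[1-2\delta h,1]$ for small $h$. By \eqref{Fn}, $F_n(Q(1-\delta h))\ge1-2\delta h$ with probability tending to one. On this event the integrand of $I_2$ is at most $-c$ on $[Q(1-\delta h),Q(1)]$, an interval of length at least $c\delta h$. Thus $P(I_2<0)\to1$.
\end{proof}

\subsection{Examples}
\noindent
The Govindarajulu model with $\beta=1$ is one of the settings simulated by \citet{pr}. It has $q(u)=2(1-u)$, $\mu=2/3$ and $\xi=\log2-1$, so $\tau^2=1/3$. Every exponential distribution has $\tau^2=1$. Table \ref{tab} lists what Theorems \ref{thm2} and \ref{thm4} give for $s=2$. The entries are asymptotic calculations, not simulation results.

\begin{table}[ht]
\centering
\caption{Asymptotic standard deviation ($\beta=1$) or order of the error ($\beta\ne1$).}\label{tab}
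\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Model&Weighted oracle $\tilde\xi$&Proposed $\hat\xi$, $s=2$\\\hline
Govindarajulu, $\beta=1/4$&$n^{-1/2}$&$n^{-1/2}$\\
Govindarajulu, $\beta=1$&$\sqrt{\log n/(6n)}$&$\sqrt{\log n/(18n)}$\\
Exponential&$\sqrt{\log n/(2n)}$&$\sqrt{\log n/(6n)}$\\
Govindarajulu, $\beta=2$&$n^{-1/3}\log n$&$n^{-3/7}\log n$\\
Govindarajulu, $\beta=4$&$n^{-1/5}\log n$&$n^{-1/3}\log n$\\\hline
\end{tabular}
\end{table}

These models satisfy Assumption 3 for every $s$. For any fixed $\beta$ and $\epsilon>0$, a large enough $s$ therefore gives $\hat\xi-\xi=O_P(n^{-1/2+\epsilon})$. The exponent for weighting, in contrast, tends to zero as $\beta$ grows.

\section{Conclusion}\label{sec5}
\noindent
In the classes studied here, the best rate for estimating entropy from a length-biased sample is determined by the index $\beta$ and the smoothness $s$ of the quantile density at zero. We found this rate for all $\beta$ and $s$, together with the exact constant for $\beta\le1$, and we attained both without knowledge of $\beta$. The condition $E(Y^{-2})<\infty$ turns out to be the boundary of optimality for the weighted oracle, apart from the exceptional case $\tau=0$. We have not determined the exact constant for $\beta>1$ or the cost of not knowing $s$, and we have not examined the finite-sample behaviour of $\hat\xi$.

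\end{document}
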